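# D4L Revisited: A Counterexample to Convergence and a Short Proof for a Corrected Dual Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the convergence theorem for D4L, the saddle point method of Koppel, Warnell, Stump, and Ribeiro for learning a discriminative dictionary over a network. The theorem asserts that four projected gradients of a Lagrangian vanish in expectation. We show that it is false, so it has no proof at full strength. There are two-agent instances that meet all of its hypotheses and violate all four limits for every admissible step-size sequence. We then give a short proof of a corrected statement. If the multipliers are computed from the current disagreement between neighbors, and consecutive step-sizes have bounded ratio, all four limits hold in mean square with no convexity assumption. The step-size condition cannot be dropped. We also give a sufficient condition for convergence of the unmodified method.

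## I. Introduction

We ask whether agents that observe streaming data can learn a common dictionary and classifier by the D4L method of [1]. Theorem 1 of that paper asserts that the method reaches first-order stationarity in expectation for smooth non-convex losses. Our aim was a simpler proof of that theorem. This aim cannot be met, because the theorem is false. Throughout, [1] means the arXiv version of May 2016, and we make no claim about later versions.

The learning problem comes from task-driven dictionary learning [2], in which a dictionary is fitted jointly with a predictor. In [1] each agent holds a copy of both, and agreement is sought by a stochastic version of the Arrow–Hurwicz method [3]. Other decentralized methods are known to converge on non-convex problems. They include projected stochastic gradients with averaging [4], gradient tracking for dictionary learning [5], and stochastic gradients with a separately weighted consensus term [6].

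The obstruction for Arrow–Hurwicz iterations is classical: descent-ascent can circle a saddle point of a bilinear function forever. See [7], [8] for alternating updates, [9] for a primal-dual method that fails in general but converges under strong convexity, and [10] for an overview. Our counterexample adapts this phenomenon to the losses, projections, and vanishing step-sizes of [1]. We know of no earlier refutation of that paper's theorem.

The correction also uses known ideas. It applies Nesterov's smoothing [11] with a vanishing parameter, as in the variable smoothing method of Böhm and Wright [12], whose telescoping argument we follow. Proximal versions are studied in [13]. Telescoping controls only the best iterate. To reach the last iterate we apply the suffix averaging device of Shamir and Zhang [14], in a weighted form as in [15], to squared projected gradients. The estimate that permits this is a discrete analogue of the fact that a convex gradient flow never speeds up [16].

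Our contributions are the refutation (Theorem 1) and a self-contained proof of the corrected statement (Theorem 2). Section II recalls the learning problem, and Section III gives the original and corrected iterations. Section IV proves both theorems, and Section V concludes. Two complementary propositions are proved in the appendices.

## II. Discriminative Dictionary Learning

A dictionary is a matrix in the set $\mathcal D\subset\mathbb R^{m\times k}$ of matrices whose columns have norm at most one. A signal $x\in\mathbb R^m$ is represented by its code $\alpha^*(D;x)=\arg\min_\alpha f(\alpha,D;x)$. The usual choice is the elastic net,

$$f(\alpha,D;x)=\tfrac12\|x-D\alpha\|^2+\zeta_1\|\alpha\|_1+\tfrac{\zeta_2}{2}\|\alpha\|^2 .$$

A model $w$, taken from a compact convex set $\mathcal W$, predicts a label $y$ from the code. The pair $(D,w)$ is scored by a smooth loss $h(D,w;(x,y))$, which may depend on $D$ both directly and through the code.

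**Example 1 (Sparse reconstruction).** The first example of [1] takes $h=\min_\alpha f$. For $m=k=1$, $x=1$, $\zeta_1\ge0$, and $\zeta_2>0$, soft thresholding gives

$$h=\frac12-\frac{(|D|-\zeta_1)_+^2}{2(D^2+\zeta_2)} .\tag{1}$$

This function is even, is nonincreasing in $|D|$, and has a Lipschitz derivative.

### A. Decentralized discriminative learning

Consider a symmetric connected graph with $N$ nodes, $M$ directed edges, and neighborhoods $n_i$. Agent $i$ holds $z_i=(D_i,w_i)$ and observes independent copies of a random pair $(x_i,y_i)$. Stack the local variables into $z\in Z:=(\mathcal D\times\mathcal W)^N$, and let $C$ be the incidence operator, $(Cz)_{ij}=z_i-z_j$. The network problem is

$$\min_{z\in Z}\ F(z):=\sum_{i=1}^N\mathbb E\big[h_i(z_i;(x_i,y_i))\big]\qquad\text{subject to}\quad Cz=0 .\tag{2}$$

All norms and inner products are Euclidean, with matrices treated as vectors.

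## III. Block Saddle Point Method

Each edge carries a multiplier $\lambda_{ij}=(\Lambda_{ij},\nu_{ij})$ in a compact convex set $\mathfrak L\times\mathcal N$. With $Y:=(\mathfrak L\times\mathcal N)^M$, the Lagrangian of (2) is

$$\mathcal L(z,\lambda)=F(z)+\langle\lambda,Cz\rangle,\qquad z\in Z,\ \lambda\in Y .$$

Let $\hat{\mathcal L}_t$ be the same expression with the losses evaluated at the samples of time $t$, and let $P$ denote Euclidean projection. D4L is the iteration

$$z_{t+1}=P_Z\big[z_t-\epsilon_t\nabla_z\hat{\mathcal L}_t(z_t,\lambda_t)\big],\tag{3}$$

$$\lambda_{t+1}=P_Y\big[\lambda_t+\epsilon_tCz_{t+1}\big].\tag{4}$$

Step (4) accumulates past disagreements, so the multipliers keep pushing after the agents have met. The corrected method retains (3) but applies the accumulated step-size to the current disagreement:

$$\lambda_t=P_Y[\rho_tCz_t],\qquad \rho_t:=1+\sum_{s<t}\epsilon_s .\tag{5}$$

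This rule introduces no tuning parameter. Since $Z$ and $Y$ are product sets, it needs one exchange with neighbors per iteration.

> **Algorithm 1: corrected iteration at node $i$ and time $t$**
>
> 1. Exchange $z_{i,t}$ and $z_{j,t}$ with each $j\in n_i$.
> 2. Compute $\lambda_{ij,t}=P_{\mathfrak L\times\mathcal N}[\rho_t(z_{i,t}-z_{j,t})]$, and likewise $\lambda_{ji,t}$.
> 3. Observe $(x_{i,t},y_{i,t})$ and set
> $$z_{i,t+1}=P_{\mathcal D\times\mathcal W}\Big[z_{i,t}-\epsilon_t\Big(\nabla h_i(z_{i,t};(x_{i,t},y_{i,t}))+\sum_{j\in n_i}(\lambda_{ij,t}-\lambda_{ji,t})\Big)\Big].$$

## IV. Convergence Analysis

We measure stationarity exactly as in [1]. For either method, put $g_t:=\nabla_z\mathcal L(z_t,\lambda_t)$ and define the projected gradients

$$G_t:=\frac{z_t-P_Z[z_t-\epsilon_tg_t]}{\epsilon_t},\qquad 
\hat G_t:=\frac{z_t-z_{t+1}}{\epsilon_t},\qquad 
H_t:=\frac{\lambda_t-P_Y[\lambda_t+\epsilon_tCz_{t+1}]}{\epsilon_t}.$$

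In blocks, $G_t=(G_t^D,G_t^w)$ and $H_t=(H_t^\Lambda,H_t^\nu)$. Let $\mathcal F_t$ be the history before the samples of time $t$ are drawn. In stacked notation, the hypotheses of [1] are as follows.

**Assumption 1 (Network connectivity).** The graph is connected, and the nonzero singular values of $C$ lie in $[\gamma,\Gamma]$ with $\gamma>0$.

**Assumption 2 (Smoothness).** $\nabla F$ is $L$-Lipschitz on $Z$. The gradient bounds also assumed in [1] then follow from compactness.

**Assumption 3 (Diminishing step-sizes).** The step-sizes are positive, $\epsilon_t=O(1/t)$, $\sum_t\epsilon_t=\infty$, and $\sum_t\epsilon_t^2<\infty$.

**Assumption 4 (Stochastic approximation error).** Along the iterates,

$$\big\|\mathbb E[\hat G_t\mid\mathcal F_t]-G_t\big\|\le A\epsilon_t,\qquad \mathbb E\big[\|\hat G_t\|^2\mid\mathcal F_t\big]\le\sigma^2 .$$

The dual counterparts of Assumption 4 hold automatically, because the dual gradient $Cz$ involves no samples. The assumption holds for exact gradients, but it is a real restriction when noise meets an active constraint.

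Theorem 1 of [1] asserts that, under Assumptions 1–4, the iteration (3)–(4) satisfies

$$\mathbb E\|G_t^D\|\to0,\qquad \mathbb E\|G_t^w\|\to0,\qquad \mathbb E\|H_t^\Lambda\|\to0,\qquad \mathbb E\|H_t^\nu\|\to0 .\tag{6}$$

### A. Failure of the original method

The counterexamples reduce to a planar recursion, which we treat first.

**Lemma 1.** *Let $\varphi'$ be Lipschitz on $[-1,1]$ with $u(\varphi'(u)-\varphi'(0))\le0$ for all $u$. Suppose that $c:=2R-\max|\varphi'|>0$, and set $v^*:=-\varphi'(0)/2$. Under Assumption 3, consider*

$$u_{t+1}=P_{[-1,1]}\big[u_t-\epsilon_t(\varphi'(u_t)+2v_t)\big],\qquad v_{t+1}=P_{[-R,R]}\big[v_t+2\epsilon_tu_{t+1}\big].\tag{7}$$

*If $(u_0,v_0)\ne(0,v^*)$, then neither $(u_{t+1}-u_t)/\epsilon_t$ nor $(v_{t+1}-v_t)/\epsilon_t$ tends to zero.*

*Proof.* Write $\psi(u)=\varphi'(u)-\varphi'(0)$, $p_t=v_t-v^*$, and $V_t=u_t^2+p_t^2$. Then $\varphi'(u_t)+2v_t=\psi(u_t)+2p_t$. We show that $V_t\not\to0$, and then that either limit would force $V_t\to0$.

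The point $(0,v^*)$ is interior. So if $V_{t+1}=0$, neither projection acted at step $t$. This gives $p_t=0$ and $u_t^2=\epsilon_tu_t\psi(u_t)\le0$, that is, $V_t=0$. Hence $V_t>0$ for all $t$.

If $V_t\to0$, the projections are eventually inactive. Then, for a constant $K$,

$$V_{t+1}-V_t\ \ge\ 2u_t(u_{t+1}-u_t)+2p_t(p_{t+1}-p_t)\ \ge\ 4\epsilon_tp_t(u_{t+1}-u_t)\ \ge\ -K\epsilon_t^2V_t .$$

Since $\sum\epsilon_t^2<\infty$, this keeps $V_t$ away from zero, a contradiction. Thus $V_t\not\to0$.

By the *window of length $\ell$ from $s$* we mean the indices $s,\dots,T$, where $T$ is the first index with $\epsilon_s+\dots+\epsilon_{T-1}\ge\ell$. A sequence with increments $o(\epsilon_t)$ varies by $o(1)$ on such a window as $s\to\infty$.

Suppose that $u_{t+1}-u_t=o(\epsilon_t)$. If $u_s\ge2\eta>0$ infinitely often, then for large such $s$ we have $u_t\ge\eta$ on the window of length $R/\eta$. This forces $v_T=R$, and so $u_{T+1}\le u_T-c\epsilon_T$, a contradiction. Negative values are excluded in the same way, so $u_t\to0$. The first projection is then eventually inactive, which gives $\psi(u_t)+2p_t\to0$. Hence $V_t\to0$, which is impossible.

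Suppose instead that $v_{t+1}-v_t=o(\epsilon_t)$. If $v_s=R$ infinitely often, then for large such $s$ we have $\varphi'(u_t)+2v_t\ge c/2$ on the window of length $4/c$. This forces $u_T=-1$, and so $v_T=v_{T-1}-2\epsilon_{T-1}$, a contradiction. The value $-R$ is excluded in the same way.

The second projection is therefore eventually inactive, so $u_t\to0$, and the first projection is eventually inactive too. Summing the first recursion over a window of length one gives $u_s-u_T=2p_s+o(1)$. Hence $p_s\to0$ and again $V_t\to0$, which is impossible. ∎

**Theorem 1.** *Let $N=2$, $m=k=1$, $\mathcal W=[-1,1]$, and $\mathfrak L=\mathcal N=[-R,R]$ for any sufficiently large $R$. Take any step-sizes satisfying Assumption 3, and start the multipliers at zero. In each of the following instances, the iteration (3)–(4) satisfies Assumptions 1–4 and all four limits in (6) fail.*

*(a) The loss is $h=y(D+w)$, the labels are $y_1=1$ and $y_2=-1$, and both agents start at $(D,w)=(0,0)$.*

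*(b) Both agents have the sparse reconstruction loss (1), and they start with $D_1=-D_2\ne0$ and $w_1=-w_2\ne0$.*

*Proof.* The graph is connected and the losses have Lipschitz gradients. The data are deterministic, so $\hat G_t=G_t$, and this vector is bounded. Thus Assumptions 1–4 hold.

The blocks $(D,\Lambda)$ and $(w,\nu)$ evolve independently. In each block, the two agents have losses of the form $\varphi(u)$ and $\varphi(-u)$. The iteration therefore preserves the relations $D_1=-D_2=u$ and $\Lambda_{12}=-\Lambda_{21}=v$, and it reduces to (7). Moreover,

$$\|G_t^D\|=\sqrt2\,|u_{t+1}-u_t|/\epsilon_t,\qquad \|H_t^\Lambda\|=\sqrt2\,|v_{t+1}-v_t|/\epsilon_t .$$

The same statements hold for $(w,\nu)$.

In (a), both blocks have $\varphi(u)=u$ and $v_0=0\ne-\tfrac12=v^*$. In (b), $\varphi$ is the function (1) in the first block and zero in the second. In both blocks, $\varphi'(0)=0$, $u\varphi'(u)\le0$, and $u_0\ne0$. Lemma 1 applies in every case. ∎

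**Remark 1.** Failure also occurs for a classifier that acts on the code, with a common initialization. Take $h=1-yw\alpha^*(D;1)$ with $\zeta_1=0$, $\zeta_2=\frac14$, and the labels of (a). Start both agents at $(D,w)=(\frac12,0)$. There $\alpha^*=D/(D^2+\frac14)$ has value one and derivative zero, so $D$ and $\Lambda$ never move. The block $(w,\nu)$ follows (7) with $\varphi(u)=1-u$, and its two limits fail.

**Remark 2.** The proof in [1] bounds the expected primal increment $\mathcal L(z_{t+1},\lambda_t)-\mathcal L(z_t,\lambda_t)$ from above. It bounds the expected dual increment $\mathcal L(z_{t+1},\lambda_{t+1})-\mathcal L(z_{t+1},\lambda_t)$ from below, and then subtracts. This controls the *difference* of the two increments, but the result is used as a bound on their *sum*, which is the quantity that telescopes.

A later step transfers the Lipschitz constant of the gradient to the projected gradient. This also fails: for $F(z)=z$ on $[0,1]$, the projected gradient is $\min\{1,z/\epsilon_t\}$.

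### B. Convergence of the corrected method

Rule (5) addresses the first defect in Remark 2. For the second we need one more hypothesis.

**Assumption 5 (No abrupt drops).** There is a constant $\kappa$ such that $\epsilon_t\le\kappa\epsilon_{t+1}$ for all $t$.

This holds whenever $\epsilon_t$ has exact order $1/t$, and in particular for the schedule $\min(\epsilon,\epsilon t_0/t)$ used in [1]. The next lemma is the suffix averaging step.

**Lemma 2.** *Let Assumptions 3 and 5 hold, and let $b_t\ge0$ satisfy $\sum_t\epsilon_tb_t<\infty$. Suppose there is a constant $K$ such that, whenever $s<T$ and $\tau_s:=\sum_{t=s}^T\epsilon_t\le1$,*

$$\sum_{t=s+1}^T\epsilon_t(b_t-b_s)\le K\tau_s^{3/2}.\tag{8}$$

*Then $b_t\to0$.*

*Proof.* Fix $T$, and put $\bar b_s=\tau_s^{-1}\sum_{t=s}^T\epsilon_tb_t$ and $K'=(1+\kappa)K$. Since $\tau_s\le(1+\kappa)\tau_{s+1}$,

$$\bar b_{s+1}-\bar b_s=\frac{\epsilon_s}{\tau_s\tau_{s+1}}\sum_{t=s+1}^T\epsilon_t(b_t-b_s)\le\frac{K'\epsilon_s}{\sqrt{\tau_s}}\le2K'\big(\sqrt{\tau_s}-\sqrt{\tau_{s+1}}\big).$$

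Summing gives $b_T=\bar b_T\le\bar b_s+2K'\sqrt{\tau_s}$.

Given $\eta\in(0,1)$, let $s$ be the largest index with $\tau_s\ge\eta$. As $T\to\infty$ we have $s\to\infty$ and $\tau_s\to\eta$, so $\bar b_s\le\eta^{-1}\sum_{t\ge s}\epsilon_tb_t\to0$. Hence $\limsup_T b_T\le2K'\sqrt\eta$, and $\eta$ is arbitrary. ∎

**Theorem 2.** *Under Assumptions 1–5, the corrected iteration (3), (5) satisfies*

$$\mathbb E\|G_t\|^2\to0,\qquad \mathbb E\|H_t\|^2\to0 .$$

*In particular, all four limits in (6) hold.*

*Proof.* The dual limit follows directly from (5). For the primal limit, we sum one descent inequality twice, over all time and over a short window, to obtain the two hypotheses of Lemma 2. Constants in $O(\cdot)$ do not depend on the time indices. Since $\rho_t=O(\log(t+2))$, we have

$$1\le\rho_t\uparrow\infty,\qquad \rho_{t+1}-\rho_t\le\epsilon_t,\qquad \rho_t\sqrt{\epsilon_t}=O(1),\qquad \sum_t\rho_t\epsilon_t^2<\infty .\tag{9}$$

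*Dual limit.* By (5), the vector $\rho_tCz_t-\lambda_t$ is normal to $Y$ at $\lambda_t$. Therefore $\lambda_t=P_Y[\lambda_t+\epsilon_t(Cz_t-\lambda_t/\rho_t)]$. Projections are nonexpansive, so

$$\|H_t\|\le\Gamma\epsilon_t\|\hat G_t\|+\|\lambda_t\|/\rho_t .$$

The right side tends to zero in mean square.

*Descent inequality.* The projection that defines $G_t$ satisfies

$$\langle g_t-G_t,\ z_t-\epsilon_tG_t-z\rangle\le0\qquad\text{for all }z\in Z.\tag{10}$$

Taking $z=z_t$ gives $\|G_t\|^2\le\langle g_t,G_t\rangle$. Thus $G_t$ is bounded, and $b_t:=\mathbb E\|G_t\|^2\le\mathbb E\langle g_t,G_t\rangle$. Define

$$\Phi_t(z):=\max_{\lambda\in Y}\Big\{\mathcal L(z,\lambda)-\frac{\|\lambda\|^2}{2\rho_t}\Big\}=F(z)+\frac{\|\rho_tCz\|^2-\operatorname{dist}(\rho_tCz,Y)^2}{2\rho_t}.$$

Its gradient is $\nabla\Phi_t(z)=\nabla F(z)+C^{\mathsf T}P_Y[\rho_tCz]$. These formulas and compactness give the following properties on $Z$.

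- **(P1)** $\nabla\Phi_t(z_t)=g_t$, and $\Phi_t-F$ is convex. Both $\Phi_t$ and $\nabla\Phi_t$ are uniformly bounded, and $\nabla\Phi_t$ is $O(\rho_t)$-Lipschitz.
- **(P2)** $\|\nabla\Phi_t-\nabla\Phi_s\|=O(\rho_t-\rho_s)$ for $s\le t$.
- **(P3)** $\Phi_{t+1}-\Phi_t=O(1/\rho_t-1/\rho_{t+1})$.

For $s\le t$, (P1) gives

$$\Phi_s(z_{t+1})\le\Phi_s(z_t)-\epsilon_t\langle\nabla\Phi_s(z_t),\hat G_t\rangle+O(\rho_t)\,\epsilon_t^2\|\hat G_t\|^2 .$$

Take expectations. Replace $\hat G_t$ by $G_t$ using Assumption 4, and then replace $\nabla\Phi_s(z_t)$ by $g_t$ using (P2). This yields

$$\epsilon_t\,\mathbb E\langle g_t,G_t\rangle\le\mathbb E\big[\Phi_s(z_t)-\Phi_s(z_{t+1})\big]+O\big(\rho_t\epsilon_t^2+\epsilon_t(\rho_t-\rho_s)\big).\tag{11}$$

*Sum over all time.* Set $s=t$ in (11) and sum over $t$. By (P3) and (9), the right side telescopes up to summable errors. Hence $\sum_t\epsilon_tb_t<\infty$.

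*Sum over a window.* Fix $s<T$ with $\tau_s\le1$, and sum (11) over $t=s,\dots,T$. By (9), the errors total $O\big(\sum_{t=s}^T\epsilon_t^{3/2}+\tau_s^2\big)=O(\tau_s^{3/2})$. Put

$$\Delta:=z_s-z_{T+1}=\sum_{t=s}^T\epsilon_t\hat G_t ,$$

so that $\mathbb E\|\Delta\|^2\le\sigma^2\tau_s^2$. Then

$$\begin{aligned}
\sum_{t=s+1}^T\epsilon_tb_t
&\le\mathbb E\big[\Phi_s(z_s)-\Phi_s(z_{T+1})\big]-\epsilon_s\mathbb E\langle g_s,G_s\rangle+O(\tau_s^{3/2})\\
&\le\mathbb E\langle g_s,\Delta-\epsilon_sG_s\rangle+O(\tau_s^{3/2})\\
&\le\mathbb E\langle G_s,\Delta-\epsilon_sG_s\rangle+O(\tau_s^{3/2})\\
&=\sum_{t=s+1}^T\epsilon_t\,\mathbb E\langle G_s,G_t\rangle+O(\tau_s^{3/2}).
\end{aligned}$$

The second line uses $\Phi_s(z_s)-\Phi_s(z_{T+1})\le\langle g_s,\Delta\rangle+\frac L2\|\Delta\|^2$. No factor $\rho_s$ appears here, because $\Phi_s-F$ is convex. The third line is (10) at time $s$ with $z=z_{T+1}$. The fourth is Assumption 4, since $G_s$ is bounded and $\mathcal F_t$-measurable for $t\ge s$.

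Finally, $\mathbb E\langle G_s,G_t\rangle\le(b_s+b_t)/2$. This gives (8), and Lemma 2 shows that $b_t\to0$. ∎

**Remark 3.** The proof uses the condition $\epsilon_t=O(1/t)$ only through (9). If Assumption 3 is read as just the two summability conditions, put $q_t=\sum_{s\ge t}\epsilon_s^2$ and use instead

$$\rho_0=1,\qquad \rho_{t+1}=\min\{\rho_t+\epsilon_t,\ 1+q_{t+1}^{-1/4}\}.$$

Then (9) still holds, because $q_t\downarrow0$, $\epsilon_t^2\le q_t$, and $\sum_t\epsilon_t^2q_t^{-1/4}\le\int_0^{q_0}x^{-1/4}\,dx$.

The limit $H_t\to0$ does not by itself imply agreement, as the choice $Y=\{0\}$ shows. Agreement does follow when the dual sets are large enough.

**Corollary 1.** *In Theorem 2, let $B=\max_Z\|\nabla F\|$, and suppose $Y$ contains the ball of radius $r>B/\gamma$ about the origin. Then $\mathbb E\|Cz_t\|^2\to0$.*

*Proof.* Let $\bar z_t\in Z$ assign the network average to every agent. Assumption 1 gives $\|z_t-\bar z_t\|\le\|Cz_t\|/\gamma$. Since $\lambda_t$ attains the maximum in $\Phi_t(z_t)$, we have $\langle\lambda_t,Cz_t\rangle\ge r\|Cz_t\|-r^2/(2\rho_t)$. Together with (10) at $z=\bar z_t$, these bounds give

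$$\Big(r-\frac B\gamma\Big)\|Cz_t\|-\frac{r^2}{2\rho_t}\le\langle g_t,z_t-\bar z_t\rangle\le O(\|G_t\|).$$

Now apply Theorem 2. ∎

Two further results delimit what can be recovered. The first concerns a single agent, where there are no multipliers and the two methods coincide. It shows that no change of the dual step can remove the need for some hypothesis beyond Assumptions 1–4.

**Proposition 1.** *There is a single-agent instance that satisfies Assumptions 1–4 and has $\limsup_t\mathbb E\|G_t^w\|\ge\frac12$.*

*Proof.* See Appendix A. ∎

**Proposition 2.** *Under Assumptions 1–5, the original iteration (3)–(4) satisfies (6) provided that*

$$\sum_t\epsilon_t\,\mathbb E\|Cz_{t+1}\|^2<\infty.\tag{12}$$

*Condition (12) holds if $N=1$. It also holds if $F$ is strongly convex on $Z$ and $Y$ contains a Lagrange multiplier of (2).*

*Proof.* See Appendix B. ∎

## V. Conclusion

The convergence theorem of [1] is false, even with two agents, exact gradients, and a common starting point. Its four limits do hold, in mean square and for non-convex losses, once the dual step (4) is replaced by (5) and the step-sizes have no abrupt drops. The proof needs one descent inequality and one lemma on real sequences.

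The corrected theorem gives first-order stationarity, but neither a primal rate nor local minimality. It also inherits the bias condition of Assumption 4. For the unmodified method we obtain the four limits only under the additional condition (12).

## Appendix A: Proof of Proposition 1

Let $\mathcal T=\{4,16,64,\dots\}$. Set $\epsilon_t=e^{-2t}$ for $t\in\mathcal T$ and $\epsilon_t=1/(t+4)$ otherwise. Assumption 3 holds, and

$$d_t:=\prod_{s<t}(1-\epsilon_s)\asymp t^{-1},\qquad \pi_t:=\prod_{s<t}(1-2\epsilon_s)\asymp t^{-2}.$$

For each $T\in\mathcal T$, take a smooth nonnegative bump supported in $(d_T,d_{T-2})$, with maximum $e^{-T}$ at $d_{T-1}$. Both neighboring gaps have order $T^{-2}$, so the bump can be chosen with $C^2$ norm $O(T^4e^{-T})$. The sum $a$ of these bumps is therefore $C^2$. It satisfies $a'(d_t)=0$ for all $t$. Also $a(d_t)=e^{-(t+1)}$ if $t+1\in\mathcal T$, and $a(d_t)=0$ otherwise.

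Take $m=k=1$ and $\mathcal W=[0,1]$. Let $y$ be uniform on $\{0,2\}$, and put

$$h=\tfrac12D^2+w^2+(y-a(D))\,w .$$

Assumption 1 is vacuous and Assumption 2 holds. Starting from $(D_0,w_0)=(1,0)$, we get $D_t=d_t$, with no stochastic error in that block, and

$$w_{t+1}=P_{[0,1]}\big[(1-2\epsilon_t)w_t+\epsilon_t(a(d_t)-y_t)\big].$$

Hence $w_t\le\pi_t\sum_{T\in\mathcal T}e^{-T}/\pi_T=O(t^{-2})$, uniformly over sample paths.

We now check Assumption 4. Second moments are bounded because the sample gradients are. For $t\notin\mathcal T$, both $G_t^w$ and $\hat G_t^w$ lie in $[-a(d_t),\,w_t/\epsilon_t]$, so both are $O(\epsilon_t)$. For large $T\in\mathcal T$ there are two equally likely cases.

- If $y_{T-1}=2$, then $w_T=0$. Since $a(d_T)=0$, we have $G_T^w=\hat G_T^w=0$.
- If $y_{T-1}=0$, then $w_T\ge\epsilon_{T-1}e^{-T}\ge4\epsilon_T$. The projection at time $T$ is then inactive for both the sampled and the mean gradient. The bias is zero, and $G_T^w=1+2w_T\ge1$.

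The finitely many remaining times are covered by enlarging $A$. Thus Assumption 4 holds, while $\mathbb E|G_T^w|\ge\frac12$ for all large $T\in\mathcal T$. ∎

## Appendix B: Proof of Proposition 2

Keep $\rho_t=1+\sum_{s<t}\epsilon_s$, but now let $\Phi_t=\mathcal L(\cdot,\lambda_t)$, which is $\mathcal F_t$-measurable. By (4), $\|\lambda_{t+1}-\lambda_t\|\le\epsilon_t\|Cz_{t+1}\|$. Hence (P1) and (P2) hold, and in place of (P3) we have

$$\Phi_{t+1}(z_{t+1})-\Phi_t(z_{t+1})\le\epsilon_t\|Cz_{t+1}\|^2 .$$

By (12), the right side is summable in expectation. The primal part of the proof of Theorem 2 therefore applies unchanged and gives $\mathbb E\|G_t\|^2\to0$.

For the dual limit, put $e_t=\mathbb E\|Cz_{t+1}\|^2\ge\mathbb E\|H_t\|^2$. Compactness and Assumption 4 give $e_t-e_s=O(\tau_s)$ for $s\le t\le T$. Together with (12), this verifies the hypotheses of Lemma 2, so $e_t\to0$.

If $N=1$, then $C=0$ and (12) is trivial. Suppose finally that $F$ is $\mu$-strongly convex. Let $z^*$ solve (2) with multiplier $\lambda^*\in Y$, so that $Cz^*=0$ and $\langle\nabla F(z^*)+C^{\mathsf T}\lambda^*,z-z^*\rangle\ge0$ on $Z$. Then (10) and strong convexity give

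$$\langle G_t,z_t-z^*\rangle+O(\epsilon_t)\ \ge\ \langle g_t,z_t-z^*\rangle\ \ge\ \mu\|z_t-z^*\|^2+\langle\lambda_t-\lambda^*,Cz_t\rangle .$$

Let $U_t=\mathbb E\|z_t-z^*\|^2+\mathbb E\|\lambda_t-\lambda^*\|^2$. Expanding the squares, and using Assumption 4 and the nonexpansiveness of $P_Y$, we obtain

$$\begin{aligned}
U_{t+1}-U_t&\le-2\epsilon_t\,\mathbb E\langle G_t,z_t-z^*\rangle+2\epsilon_t\,\mathbb E\langle\lambda_t-\lambda^*,Cz_t\rangle+O(\epsilon_t^2)\\
&\le-2\mu\epsilon_t\,\mathbb E\|z_t-z^*\|^2+O(\epsilon_t^2).
\end{aligned}$$

Thus $\sum_t\epsilon_t\mathbb E\|z_t-z^*\|^2<\infty$. Since $\|Cz_{t+1}\|\le\Gamma\big(\|z_t-z^*\|+\epsilon_t\|\hat G_t\|\big)$, condition (12) follows. ∎
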